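\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\p}{{\sf P}}
\newcommand{\ind}{\mathbb I}

\begin{document}
\centerline{THE LINDEBERG CONDITION FOR STANDARDIZED EXCHANGEABLE}

\centerline{ARRAYS IS NECESSARY AT ALL BUT TWO SAMPLING FRACTIONS}

\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Bulinski and Rakitko gave a central limit theorem for row-wise exchangeable arrays with bounded fourth moments. We determine how far this assumption can be relaxed. Standardize a row of length $k_n$ by its sample mean and variance and sum $m_n$ of its terms, where $m_n\to\infty$, $k_n-m_n\to\infty$ and $m_n/k_n\to\alpha$. The Lindeberg condition is known to be sufficient for asymptotic normality. We prove that it is necessary if and only if $\alpha\ne(3\pm\sqrt3)/6$. At these two fractions we construct arrays that obey the central limit theorem although a bounded number of terms carries almost all of the variance. The construction represents the normal law exactly as the law of a linear form in standardized Bernoulli variables, with an independent random unit vector of coefficients.

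\vskip 10mm
\noindent 1. INTRODUCTION

The factors that influence a response variable are often identified by comparing cross-validated estimates of a prediction error. When the summands of such an estimate share an estimated penalty function, they are exchangeable rather than independent. This led Bulinski and Rakitko (2014) to a central limit theorem (CLT) for the sum of $m_n$ out of $k_n$ exchangeable variables (their Lemma 1). They also stated a version in which each row is standardized by its sample mean and variance (their Remark 1). Both results assume bounded fourth moments and $m_n/k_n\to\alpha<1$. We ask for the weakest possible assumption. The answer depends on the sampling fraction $\alpha$.

If a row is a random permutation of fixed numbers, the answer is classical. A Lindeberg condition is sufficient (Erd\H{o}s and R\'enyi (1959)) and necessary (H\'ajek (1960)) for every $\alpha$. A general exchangeable row is a mixture of such rows, and sufficiency carries over by conditioning; see also Chernoff and Teicher (1958). This argument does not give necessity, since a mixture of non-normal laws may be normal.

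The converses known to us use more information than the law of one sum. Kallenberg (1973, 1988) works with the process of partial sums. Klass and Teicher (1987) and Fortini et al.\ (1996, 2012) work with conditionally independent variables, and Fortini et al.\ (2012) stress that the limit of a single sum need not determine the mixing measure. For independent arrays, Li et al.\ (2026) recently proved that the self-normalized CLT forces the largest term to be negligible. The symmetric case is due to Egorov (1996).

We settle the question for standardized exchangeable rows with $m_n\to\infty$, $k_n-m_n\to\infty$ and $m_n/k_n\to\alpha\in[0,1]$. The CLT implies the Lindeberg condition unless $\alpha(1-\alpha)=1/6$. At the two roots of this equation the implication is false. There the Lindeberg condition can fail completely while the Kolmogorov distance to the normal law is $O((k_n^{-1}+|m_n/k_n-\alpha|)^{1-\vartheta})$, for any prescribed $\vartheta\in(0,1)$.

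The two roots are the zeros of the fourth cumulant of a Bernoulli variable. D\"obler and Krokowski (2019, Corollary 1.4 and Example 1.5) observed that exactly there the fourth moment fails to characterize asymptotic normality of Bernoulli linear forms. Our converse for the other $\alpha\in(0,1)$ rests on the same fourth moment identity. Our main contribution is the counterexample, for which all moments must be matched at once by a positive mixture of forms of variance one. We are not aware of an earlier construction of this kind.

Section 2 fixes the notation and proves two analytic lemmas. Section 3 constructs the exactly normal linear form (Theorem 1). Section 4 gives a lower bound for the error of normal approximation, the converse to the CLT (Theorem 2) and the exceptional arrays (Theorem 3).

\vskip 10mm
\noindent 2. NOTATION AND AUXILIARY RESULTS

Let $\{X_{n,i},\,1\le i\le k_n,\,n\in\mathbb N\}$ be a row-wise exchangeable array. Put
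$$
\widehat\mu_n=\frac1{k_n}\sum_{i=1}^{k_n}X_{n,i},\qquad
\widehat\sigma_n^2=\frac1{k_n}\sum_{i=1}^{k_n}(X_{n,i}-\widehat\mu_n)^2,\qquad
U_{n,i}=\frac{X_{n,i}-\widehat\mu_n}{\widehat\sigma_n}.
$$
We assume that $\widehat\sigma_n>0$ a.s.\ and that the integers $1\le m_n<k_n$ satisfy
\begin{equation}\label{seq}
\alpha_n:=m_n/k_n\to\alpha\in[0,1],\qquad v_n:=k_n\alpha_n(1-\alpha_n)\to\infty .
\end{equation}
With $\Phi$ the standard normal distribution function, set
$$
W_n=\frac1{\sqrt{v_n}}\sum_{i=1}^{m_n}U_{n,i},\qquad \Delta_n=\sup_x|\p(W_n\le x)-\Phi(x)|.
$$
The CLT is the relation $\Delta_n\to0$. The {\it Lindeberg condition} is
\begin{equation}\label{lind}
\Lambda_n(\varepsilon):=\E\,U_{n,1}^2\ind\{|U_{n,1}|>\varepsilon\sqrt{v_n}\}\to0\quad\text{for every }\varepsilon>0 .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

Let $(\eta_1,\ldots,\eta_k)$ be the indicator vector of a uniformly chosen $m$-element subset of $\{1,\ldots,k\}$. We use three known facts, in which $C$ is absolute.

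(F1) The law of $(\eta_1,\ldots,\eta_J)$ is within $CJ/k$ in total variation of the law of $J$ independent Bernoulli$(m/k)$ variables (Diaconis and Freedman (1980)).

(F2) The first coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ is within $C/d$ in total variation of $\mathcal N(0,1)$ (Diaconis and Freedman (1987)).

(F3) The $\eta_j$ are negatively associated, so $\E\exp\sum_jt_j\eta_j\le\prod_j\E e^{t_j\eta_j}$ when all $t_j$ have the same sign (Joag-Dev and Proschan (1983)).

\vskip3mm
The Hermite polynomials are defined by $e^{xt-t^2/2}=\sum_jH_j(x)t^j/j!$. The even ones are interpolated by the Kummer function
$$
L(l,x)=\sum_{j\ge0}\frac{(-l)_j\,(2x^2)^j}{(2j)!},\qquad l\in\mathbb C,\ x\in\mathbb R,
$$
where $(a)_j=a(a+1)\cdots(a+j-1)$. It is entire in $l$. Termwise calculation gives
\begin{gather}
\frac{H_{2l}(x)}{(2l)!}=\frac{(-1/2)^l}{l!}\,L(l,x),\qquad l=0,1,2,\ldots,\label{herm}\\
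\int_0^\infty\cosh(xt)\,e^{-t^2/2}\,t^{-2l-1}dt=2^{-l-1}\Gamma(-l)L(l,x),\qquad {\rm Re}\,l<0,\label{mellin}\\
L''-xL'=-2lL,\qquad L(l,0)=1,\qquad L'(l,0)=0,\label{ode}
\end{gather}
where primes refer to $x$.

We need two consequences of \eqref{ode}. First, {\it for $l>0$ the function $L(l,\cdot)$ takes both signs.} Indeed, $(e^{-x^2/2}L')'=-2le^{-x^2/2}L$. If $L\ge0$ everywhere, then $L'\le-c$ on $[1,\infty)$, a contradiction.

Second, let $\omega^2=2l+1/2$. The function $y=e^{-x^2/4}L$ satisfies
$$
y(x)=\cos\omega x+\int_0^x\frac{\sin\omega(x-u)}{\omega}\,\frac{u^2}4\,y(u)\,du .
$$
Since $|\omega^{-1}\sin\omega u|\le ue^{|{\rm Im}\,\omega|u}$ for $u\ge0$, Gronwall's inequality yields
\begin{equation}\label{growth}
|L(l,x)|\le C_R\,e^{R|{\rm Im}\,\omega|},\qquad |x|\le R,\ l\in\mathbb C.
\end{equation}
For large $|l|$ we have $|{\rm Im}\,\omega|\le C\log^2|l|$ in the region
$$
\Omega=\{l:\ {\rm Re}\,l>0,\ |{\rm Im}\,l|\le|l|^{1/2}\log^2|l|\}.
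$$

A smooth function $f$ on an interval is called a {\it Gevrey function} if $\sup|f^{(j)}|\le(j+2)^{C(j+1)}$ for some $C$ and all $j\ge0$. Derivatives at an endpoint are one-sided. There are Gevrey probability densities with arbitrarily small support. On compact intervals, the class is preserved under multiplication by real analytic functions and under real analytic changes of variable (Rodino (1993), Section 1.4).

\begin{Lem}\label{asym}
Let $S$ be a bounded random variable such that $|S|$ has the law $p\delta_0+f(x)dx$, where $f$ is a Gevrey function on $[0,\infty)$. Then
$$
\E L(l,S)=p-\frac{f'(0)}{2l}+O(|l|^{-2}),\qquad l\to\infty,\ l\in\Omega .
$$
\end{Lem}

{\it Proof.} Let $f$ vanish outside $[0,R]$. Write $I(f)=\int_0^\infty f(x)L(l,x)dx$ and $Df=f''+xf'+f$. By \eqref{ode} and integration by parts, $-2l\,I(f)=f'(0)+I(Df)$. Hence, for every $J$,
\begin{equation}\label{parts}
I(f)=\sum_{j=0}^{J-1}\frac{(D^jf)'(0)}{(-2l)^{j+1}}+\frac{I(D^Jf)}{(-2l)^J}.
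\end{equation}
Put $\|g\|_i=\max_{j\le i}\sup|g^{(j)}|$. For $g$ supported in $[0,R]$ we have $\|Dg\|_i\le(R+i+2)\|g\|_{i+2}$. Therefore $\|D^jf\|_1\le(j+2)^{C(j+1)}$.

Take $J=\lceil\log^2|l|\rceil$, with $l\in\Omega$ large. In \eqref{parts} the term with $j=1$ is $O(|l|^{-2})$. A term with $2\le j<J$ has modulus at most $|l|^{-2(j+1)/3}$, so these terms sum to $O(|l|^{-2})$. By \eqref{growth}, the remainder is at most $Ce^{CJ}(J+2)^{C(J+1)}|l|^{-J}\le|l|^{-J/2}$. $\square$

\vskip3mm
Poincar\'e (1883) showed that a polynomial which is positive on $[0,\infty)$ acquires nonnegative coefficients after multiplication by a suitable polynomial. Diamond and Ess\'en (1978) treat an analogue for convolutions. We need the following version for entire functions.

\begin{Lem}\label{mult}
Let $l_0>0$. Let $Q$ be an entire function that is positive on $[l_0,\infty)$, satisfies $|Q(l)|\le Ce^{C\sqrt{|l|}}$, and has finitely many zeros in $\Omega$. Then there are finite nonnegative random variables $T,T'$ such that
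$$
Q(l_0+\lambda)\,\E e^{-\lambda T}=Q(l_0)\,\E e^{-\lambda T'},\qquad\lambda\ge0 .
$$
\end{Lem}

{\it Proof.} By Hadamard's theorem, $Q(l_0+\lambda)=Q(l_0)\prod_j(1-\lambda/z_j)$. If the zeros are ordered by modulus, Jensen's formula gives $|z_j|\ge cj^2$. No $z_j$ lies in $[0,\infty)$, and the non-real ones come in conjugate pairs.

For a real zero $z<0$, let $T_z$ be exponential with mean $1/|z|$ and let $T_z'=0$. Then $(1-\lambda/z)\E e^{-\lambda T_z}=\E e^{-\lambda T'_z}$.

For a pair $z=x+iy$, $\bar z$, with $y>0$, let $T_z$ have density proportional to $e^{xu}\sin yu$ on $[0,\pi/y]$. Let $T'_z$ take the values $0$ and $\pi/y$ with probabilities proportional to $1$ and $e^{\pi x/y}$. From
$$
\int_0^{\pi/y}e^{(x-\lambda)u}\sin yu\,du=\frac{y\,(1+e^{\pi(x-\lambda)/y})}{(\lambda-x)^2+y^2}
$$
we obtain $(1-\lambda/z)(1-\lambda/\bar z)\E e^{-\lambda T_z}=\E e^{-\lambda T'_z}$. Differentiation at $\lambda=0$ gives $\E T_z\le\E T'_z+2/|z|$.

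If $x<0$, then $\E T'_z\le(\pi/y)e^{-\pi|x|/y}\le\min(\pi/y,1/|x|)\le C/|z|$. If $x\ge0$, then $l_0+z\notin\Omega$ with finitely many exceptions, and so $\E T'_z\le\pi/y\le\pi|z|^{-1/2}\log^{-2}|z|$ for large $|z|$. Since $|z_j|\ge cj^2$, the series $\sum\E T'_z$ and $\sum\E T_z$ converge. Take all these variables independent and set $T=\sum T_z$, $T'=\sum T'_z$. $\square$

\vskip 10mm
\noindent 3. AN EXACTLY NORMAL RANDOM LINEAR FORM

For $0<\alpha<1$ let $\xi_1,\xi_2,\ldots$ be independent Bernoulli$(\alpha)$ variables, standardized to have mean $0$ and variance $1$. For $b\in\ell^2$ write $|b|$ for the Euclidean norm and put $S_b=\sum_jb_j\xi_j$. Finite vectors are padded with zeros. Random coefficient vectors are always independent of $(\xi_j)$. We have
\begin{equation}\label{four}
\E S_b^4=3+\frac{1-6\alpha(1-\alpha)}{\alpha(1-\alpha)}\,\E\sum_jb_j^4\qquad\text{if }|b|=1\text{ a.s.}
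\end{equation}

Until Theorem \ref{exact} we fix $\alpha=(3-\sqrt3)/6$, so that $\alpha(1-\alpha)=1/6$. Then $\xi_1^2=\sqrt2\,\xi_1+1$, and the moments of $\xi_1$ of orders $3,\ldots,7$ are $\sqrt2$, $3$, $4\sqrt2$, $11$, $15\sqrt2$. Consequently,
\begin{equation}\label{G}
G(t):=e^{-t^2/2}\,\E e^{t\xi_1}=\sum_ig_it^i=1+\frac{\sqrt2}6t^3-\frac{\sqrt2}{20}t^5-\frac{t^6}{180}+\frac{\sqrt2}{140}t^7+\cdots .
\end{equation}
For non-random $b$ put
$$
F_b(t)=\prod_jG(b_jt)=e^{-|b|^2t^2/2}\,\E e^{tS_b}.
$$
This entire function has no terms in $t$, $t^2$ or $t^4$, and
\begin{equation}\label{cubic}
|F_b(t)-1|\le C_R|b|^3,\qquad|b|\le1,\ t\in\mathbb C,\ |t|\le R.
\end{equation}
We seek a random unit vector $b$ with $\E F_b\equiv1$. We first find a positive $\sigma$-finite measure under which $F_b-1$ integrates to zero. Optional stopping then turns it into a probability measure.

For a unit vector $\theta$ with a fixed finite number of coordinates, random or not, set
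$$
A_\theta(l)=\E L(l,S_\theta),\qquad B_\theta(l)=\frac{A_\theta(l)}{(l-1)(l-2)} .
$$
By \eqref{herm} and \eqref{four}, $A_\theta(1)=A_\theta(2)=0$. So $B_\theta$ is entire, and $|B_\theta(l)|\le Ce^{C\sqrt{|l|}}$ by \eqref{growth}. Also by \eqref{herm},
\begin{equation}\label{coef}
\text{the coefficient of $t^{2l}$ in }\E F_{s\theta}(t)\text{ equals }(-s^2/2)^lA_\theta(l)/l!,\qquad s\in\mathbb R.
\end{equation}

\begin{Lem}\label{sign}
For every real $l>0$, the number $B_\theta(l)$ takes both signs as $\theta$ ranges over non-random finite unit vectors.
\end{Lem}

{\it Proof.} The difference $\xi_1-\xi_2$ takes the values $0,\pm\sqrt6$ with probabilities $2/3,1/6,1/6$. Thus
$$
G(u)G(-u)=e^{-u^2}\,\frac{2+\cosh\sqrt6u}3=1-\frac{u^6}{15}+O(u^8).
$$
For $j\ge1$, the ratio of the coefficients of $u^{2j}$ in $(2+\cosh\sqrt6u)/3$ and in $e^{u^2}$ is $3^{j-1}/(2j-1)!!$. This is at most $1$, and less than $1$ for $j\ge3$. Moreover, $G(u)\to0$ as $u\to\pm\infty$. Hence, for real $u$,
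\begin{equation}\label{bounds}
\log\big(G(u)G(-u)\big)\le-c\min(u^6,1),\qquad\log G(u)\le C\min(|u|^3,1).
\end{equation}

Fix $x\in\mathbb R$ and put $\delta=(15/(2N))^{1/6}$. Let $b(N)$ consist of $N$ pairs $(\delta,-\delta)$ and of $\lfloor3\sqrt2|x|\delta^{-3}\rfloor=O(\sqrt N)$ further entries equal to $\delta\,{\rm sign}\,x$. As $N\to\infty$,
$$
F_{b(N)}(t)\to\Psi_x(t):=\exp(xt^3-t^6/2)
$$
locally uniformly in $\mathbb C$. For real $t$, \eqref{bounds} gives $\log F_{b(N)}(t)\le-cy^2+Cy$ with $y=\sqrt N\min(|\delta t|^3,1)$. So the functions $F_{b(N)}$ are uniformly bounded on $\mathbb R$.

{\it Case 1: $l\notin\{3,4,5,\ldots\}$.} For an entire function $F=\sum f_jt^j$ that decays faster than any power on $\mathbb R$, put
$$
\mathcal MF(l)=\sum_{j:\,f_{2j}\ne0}\frac{f_{2j}}{2j-2l}+\int_1^\infty\frac{F(t)+F(-t)}2\,t^{-2l-1}dt .
$$
This is the meromorphic continuation, from ${\rm Re}\,l<0$, of the same integral taken over $(0,\infty)$. For a finite vector $b\ne0$, formula \eqref{mellin} gives
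$$
\mathcal MF_b(l)=|b|^{2l}2^{-l-1}\Gamma(-l)A_{b/|b|}(l)=-|b|^{2l}\,2^{-l-1}\,l^{-1}\,\Gamma(3-l)\,B_{b/|b|}(l).
$$
The same formula, after the substitution $u=t^3$, gives
$$
\mathcal M\Psi_x(l)=\tfrac13\,2^{-l/3-1}\,\Gamma(-l/3)\,L(l/3,x).
$$
At our point $l$, both $\Gamma(3-l)$ and $\Gamma(-l/3)$ are finite and nonzero. For $F_{b(N)}$ and $\Psi_x$ we have $f_2=f_4=0$, so no denominator in the series vanishes. Cauchy's estimates for the series and dominated convergence for the integral show that $\mathcal MF_{b(N)}(l)\to\mathcal M\Psi_x(l)$. Since $L(l/3,\cdot)$ takes both signs, the claim follows.

{\it Case 2: $l\in\{3,4,5,\ldots\}$.} Append an entry $\varepsilon>0$ to $b(N)$. The limit function becomes $G(\varepsilon t)\Psi_x(t)$, whose coefficient of $t^{2l}$ is
$$
\sum_{i+3j=2l}g_i\varepsilon^iH_j(x)/j! .
$$
By \eqref{G}, the least $i\equiv2l\pmod 3$ with $g_i\ne0$ is $0$, $5$ or $7$. In these three cases $2l$ is at least $6$, $8$ or $10$, respectively. So the term of lowest order in $\varepsilon$ contains $H_j(x)$ with $j\ge1$, and this polynomial takes both signs. Choose $x$, then $\varepsilon$ small, then $N$ large, and apply \eqref{coef}. $\square$

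\vskip3mm
To apply Lemma \ref{mult} we must also control $B_\theta$ at infinity in $\Omega$. Three examples provide this control.

Consider the functions $u\mapsto y_1\cos u+y_2\sin u$, where $(y_1,y_2)$ is a nonzero value of $(\xi_1,\xi_2)$ or of $2^{-1/2}(\xi_1-\xi_2,\xi_3-\xi_4)$. There are finitely many of them, so we can choose a compact interval on which none has a critical point. Let $\varphi$ be a random angle whose density is a Gevrey function on $\mathbb R$ supported in this interval. Then each variable $y_1\cos\varphi+y_2\sin\varphi$ has a compactly supported Gevrey density on $\mathbb R$. Note that a part of the law of $S$ with such a density $g$ contributes $g(x)+g(-x)$ to the function $f$ of Lemma \ref{asym}, and hence contributes nothing to $f'(0)$.

\vskip3mm
{\bf Example 1.} Let $\theta^1=2^{-1/2}(\cos\varphi,-\cos\varphi,\sin\varphi,-\sin\varphi)$. The sum $S_{\theta^1}$ vanishes on the event $\{\xi_1=\xi_2,\ \xi_3=\xi_4\}$, which has probability $4/9$. On the complement it has a Gevrey density on $\mathbb R$. By Lemma \ref{asym}, $A_{\theta^1}(l)\to4/9$ as $l\to\infty$ in $\Omega$.

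\vskip3mm
{\bf Example 2.} Let $Y\in[0,1/2]$ be independent of $\varphi$, with a density $h$ that is Gevrey on $[0,\infty)$ and has $h'(0)>0$. Put $\theta^2=(\sqrt{1-Y^2}\,\theta^1,Y)$. On the event of Example 1 we have $|S_{\theta^2}|=Y|\xi_5|$. On the complement, the density of $S_{\theta^2}$ is a mixture of translates and bounded dilates of one Gevrey density on $\mathbb R$, so it is again Gevrey on $\mathbb R$. Lemma \ref{asym} applies with $p=0$ and $f'(0)=\frac49h'(0)\E\xi_5^{-2}>0$. Thus $lA_{\theta^2}(l)$ has a negative limit as $l\to\infty$ in $\Omega$.

\vskip3mm
{\bf Example 3.} For a non-random finite unit vector $\theta$ and $0<\varepsilon<1$, let $\theta_\varepsilon=(\sqrt{1-\varepsilon^2}\,\theta,\varepsilon\cos\varphi,\varepsilon\sin\varphi)$. Then $S_{\theta_\varepsilon}$ has a Gevrey density on $\mathbb R$, so $A_{\theta_\varepsilon}(l)\to0$ as $l\to\infty$ in $\Omega$. As $\varepsilon\to0$, we have $A_{\theta_\varepsilon}\to A_\theta$, and hence $B_{\theta_\varepsilon}\to B_\theta$, locally uniformly in $\mathbb C$.

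\begin{Lem}\label{null}
For every $\gamma\in(0,1]$ there are $d\in\mathbb N$ and a positive measure $\nu$ on $\{b\in\mathbb R^d:0<|b|\le1\}$ such that
$$
0<\int|b|^\gamma\,\nu(db)<\infty,\qquad\int\big(F_b(t)-1\big)\,\nu(db)=0\quad\text{for all }t\in\mathbb C .
$$
\end{Lem}

{\it Proof.} Put $l_0=\gamma/2$. By Examples 1 and 2, $B_{\theta^1}>0>B_{\theta^2}$ on some half-line $[l_1,\infty)$. By Lemma \ref{sign} and compactness of $[l_0,l_1]$, we can add vectors $\theta^3,\ldots,\theta^q$ of the form in Example 3 so that the numbers $B_{\theta^1}(l),\ldots,B_{\theta^q}(l)$ include both signs for every $l\ge l_0$.

Set $\widetilde B_i(l)=(l+1)^{n_i}B_{\theta^i}(l)$, where $n_2=3$ and $n_i=2$ for $i\ne2$. Each $\widetilde B_i$ has a finite limit as $l\to\infty$ in $\Omega$. The limit is positive for $i=1$ and negative for $i=2$. So the $\widetilde B_i$ are continuous on the compact interval $[l_0,\infty]$ and include both signs at each of its points.

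By the Weierstrass theorem, the functions $\max(\pm\widetilde B_i,0)$ can be approximated uniformly on $[l_0,\infty]$ by polynomials $r_i^\pm$ in the variable $1/(l+1)$ that are strictly positive there. If the approximation is close enough, then
$$
P^+=\sum_ir_i^+\widetilde B_i\qquad\text{and}\qquad P^-=-\sum_ir_i^-\widetilde B_i
$$
are strictly positive on $[l_0,\infty]$. For a large integer $M$, the functions
$$
Q_i(l)=(l+1)^{M+n_i}\big(P^-r_i^++P^+r_i^-\big)(l)
$$
are entire. They satisfy $\sum_iQ_iB_{\theta^i}=(l+1)^M(P^-P^+-P^+P^-)=0$, and therefore
\begin{equation}\label{rel}
\sum_{i=1}^qQ_i(l)A_{\theta^i}(l)=0,\qquad l\in\mathbb C.
\end{equation}
Each $Q_i$ is positive on $[l_0,\infty)$ and is bounded in modulus by $Ce^{C\sqrt{|l|}}$. It has finitely many zeros in $\Omega$, because $P^-r_i^++P^+r_i^-$ has a positive limit at infinity there.

Take $T_i,T_i'$ from Lemma \ref{mult} applied to $Q_i$, all mutually independent and independent of the $\theta^j$. Put $\tau_i=T_i'+\sum_{j\ne i}T_j$ and $\chi(\lambda)=\prod_j\E e^{-\lambda T_j}$. Then
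\begin{equation}\label{lap}
Q_i(l_0)\,\E e^{-(l-l_0)\tau_i}=\chi(l-l_0)\,Q_i(l),\qquad l\ge l_0 .
\end{equation}
Define $\nu$ by
$$
\int g\,d\nu=\sum_{i=1}^qQ_i(l_0)\,\E\Big[e^{l_0\tau_i}\,\frac{g(e^{-\tau_i/2}\theta^i)+g(-e^{-\tau_i/2}\theta^i)}2\Big],\qquad g\ge0 .
$$
Then $\int|b|^\gamma d\nu=\sum_iQ_i(l_0)\in(0,\infty)$. By \eqref{cubic}, the function $\int(F_b(t)-1)\nu(db)$ is entire and may be differentiated under the integral sign. It is even, since $\nu$ is symmetric, and it vanishes at $0$. By \eqref{coef} and \eqref{lap}, its coefficient of $t^{2l}$, $l\ge1$, equals
$$
\frac{(-1/2)^l}{l!}\,\chi(l-l_0)\sum_iQ_i(l)A_{\theta^i}(l).
$$
This is zero by \eqref{rel}. $\square$

\begin{Th}\label{exact}
Let $0<\alpha<1$. A random vector $b\in\ell^2$, independent of $(\xi_j)$ and such that
$$
\sum_jb_j^2=1\ \text{a.s.},\qquad\sum_jb_j\xi_j\sim\mathcal N(0,1),
$$
exists if and only if $\alpha(1-\alpha)=1/6$. In that case, for each $\gamma\in(0,1]$, it can be chosen with $\E\sum_j|b_j|^\gamma<\infty$.
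\end{Th}

{\it Proof.} Necessity follows from \eqref{four}. Replacing $\alpha$ by $1-\alpha$ changes the sign of $\xi_j$, so for sufficiency we may take $\alpha=(3-\sqrt3)/6$.

Let $\{(u_j,b^j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $du\otimes\nu$, where $\nu$ comes from Lemma \ref{null}. For real $t$ put
$$
V_u=\sum_{u_j\le u}|b^j|^2,\qquad N_u=\sum_{u_j\le u}\sum_{i=1}^d|b_i^j|^\gamma,\qquad M_u(t)=\prod_{u_j\le u}F_{b^j}(t).
$$
The processes $V$ and $N$ are subordinators with $\E V_1,\E N_1\in(0,\infty)$. By \eqref{cubic}, $\int|F_b(t)-1|\,d\nu<\infty$. So the product converges, and the exponential formula for Poisson processes gives
$$
\E M_u(t)=\exp\Big(u\int(F_b(t)-1)\,\nu(db)\Big)=1 .
$$
Since it has independent multiplicative increments, $M_u(t)$ is a right-continuous martingale. Again by \eqref{cubic}, $0\le M_u(t)\le\exp(C_tV_u)$.

Let $u_*=\inf\{u:V_u\ge1\}$. The jumps of $V$ do not exceed $1$, so $V_{u\wedge u_*}\le2$. Wald's identity gives $\E u_*\le2/\E V_1$ and then $\E N_{u_*}<\infty$. The martingale $M_{u\wedge u_*}(t)$ is bounded, so $\E M_{u_*}(t)=1$. List all coordinates of the vectors $b^j/\sqrt2$ with $u_j\le u_*$ in order of nonincreasing modulus, and call the resulting vector $b'$. Then
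$$
\tfrac12\le|b'|^2\le1,\qquad\E\sum_j|b_j'|^\gamma<\infty,\qquad\E F_{b'}(t)=1\quad(t\in\mathbb R).
$$

It remains to make the norm equal to one. Take independent copies $b^{(1)},b^{(2)},\ldots$ of $b'$. Put $R_0=1$ and $R_i=R_{i-1}(1-|b^{(i)}|^2)^{1/2}$, so that $R_i\le2^{-i/2}$. Let $b$ list, in the same order, all coordinates of the vectors $R_{i-1}b^{(i)}$, $i\ge1$. Then $|b|^2=\sum_i(R_{i-1}^2-R_i^2)=1$ and $\E\sum_j|b_j|^\gamma<\infty$. The products $\prod_{i\le I}F_{b^{(i)}}(R_{i-1}t)$ have mean $1$ by successive conditioning. They are uniformly bounded by \eqref{cubic} and converge to $F_b(t)$ as $I\to\infty$. Hence $\E F_b(t)=1$, that is, $\E e^{tS_b}=e^{t^2/2}$ for all real $t$. $\square$

\vskip 10mm
\noindent 4. CONVERSE OF THE CENTRAL LIMIT THEOREM AND ITS EXCEPTIONS

We return to the arrays of Section 2 and write $k=k_n$. The variables $a_j=U_{n,j}/\sqrt k$ satisfy $\sum a_j=0$ and $\sum a_j^2=1$. Let $(\eta_j)$ be as in (F1), with $m=m_n$, and independent of the row. Put $\zeta_j=(\eta_j-\alpha_n)/\sqrt{\alpha_n(1-\alpha_n)}$. Then $\sum\zeta_j=0$ and $\sum\zeta_j^2=k$. By exchangeability,
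\begin{equation}\label{rep}
W_n\stackrel{law}=\sum_{j=1}^ka_j\zeta_j,\qquad
\Lambda_n(\varepsilon)=\E\sum_{j=1}^ka_j^2\,\ind\big\{|a_j|>\varepsilon\sqrt{\alpha_n(1-\alpha_n)}\big\}.
\end{equation}
We start with a lower bound for $\Delta_n$.

\begin{Lem}\label{lower}
If $k_n\ge4$ and $\alpha_n(1-\alpha_n)\ge c_0>0$, then
$$
|1-6\alpha_n(1-\alpha_n)|\;\frac{\E U_{n,1}^4}{k_n}\le C\Big(\Delta_n\log^2\frac e{\Delta_n}+\frac1{k_n}\Big),
$$
where $C$ depends only on $c_0$.
\end{Lem}

{\it Proof.} Take a vector with zero sum and with second and fourth power sums $p_2,p_4$. The sums, over ordered tuples of distinct indices, of its monomials of types $(4)$, $(3,1)$, $(2,2)$, $(2,1,1)$, $(1,1,1,1)$ are
$$
p_4,\qquad-p_4,\qquad p_2^2-p_4,\qquad2p_4-p_2^2,\qquad3p_2^2-6p_4 .
$$
For $(a_j)$ these sums are bounded. For $(\zeta_j)$ we have $p_2=k$ and $p_4=k\E\zeta_1^4$. So the corresponding mixed moments of $(\zeta_j)$ are $\E\zeta_1^4$, $O(k^{-1})$, $1+O(k^{-1})$, $O(k^{-1})$ and $O(k^{-2})$. Since $\E\sum a_j^4=\E U_{n,1}^4/k$, expanding \eqref{rep} gives
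$$
\E W_n^4=3+\frac{1-6\alpha_n(1-\alpha_n)}{\alpha_n(1-\alpha_n)}\,\frac{\E U_{n,1}^4}{k}+O(k^{-1}).
$$

Next condition on $(a_j)$ and split the sum in \eqref{rep} according to the sign of $a_j$. The Cauchy--Schwarz inequality, (F3) and Hoeffding's lemma give $\E e^{tW_n}\le e^{t^2/(4c_0)}$. Hence $\p(|W_n|>x)\le2e^{-c_0x^2}$. Writing fourth moments as integrals of tails, we get for every $R>0$
$$
|\E W_n^4-3|\le2\Delta_nR^4+C(1+R^2)e^{-c_0R^2}.
$$
As $W_n$ is bounded, $\Delta_n>0$, and we may take $R^2=c_0^{-1}\log(e/\Delta_n)$. $\square$

\begin{Th}\label{conv}
Let the array be row-wise exchangeable with $\widehat\sigma_n>0$ a.s., and assume \eqref{seq}. Then \eqref{lind} implies $\Delta_n\to0$. Conversely, if $\alpha(1-\alpha)\ne1/6$, then $\Delta_n\to0$ implies \eqref{lind}.
\end{Th}

{\it Proof.} We use the coupling of H\'ajek (1960). Let $K_n$ be binomial with parameters $k,\alpha_n$ and independent of the row, and put $W_n^*=v_n^{-1/2}\sum_{i\le K_n}U_{n,i}$. Since $\E U_{n,1}^2=1$ and $\E U_{n,1}U_{n,2}<0$,
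$$
\E(W_n-W_n^*)^2\le\E|K_n-m_n|/v_n\le v_n^{-1/2}\to0 .
$$
By exchangeability, $W_n^*$ has the law of $\sum_jx_j(\eta_j^*-\alpha_n)$. Here $x_j=U_{n,j}/\sqrt{v_n}$, and the $\eta^*_j$ are independent Bernoulli$(\alpha_n)$ variables, independent of the row. Introduce the random probability measure $\rho_n=\sum_ja_j^2\delta_{x_j}$. Then $\Lambda_n(\varepsilon)=\E\rho_n\{|x|>\varepsilon\}$.

{\it Sufficiency} (this part is known). Given the row, the summands $x_j(\eta_j^*-\alpha_n)$ are independent and centered, have variances $a_j^2$, and are bounded by $|x_j|$. Their Lindeberg sum is at most $\rho_n\{|x|>\varepsilon\}$, which tends to $0$ in probability. The Lindeberg theorem, applied conditionally along a.s.\ convergent subsequences, gives the CLT.

{\it Necessity for $0<\alpha<1$.} Lemma \ref{lower} gives $\E U_{n,1}^4=o(k_n)$. It remains to note that $\Lambda_n(\varepsilon)\le\E U_{n,1}^4/(\varepsilon^2v_n)$.

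{\it Necessity for $\alpha\in\{0,1\}$.} Replacing $m_n$ by $k_n-m_n$ changes the law of $W_n$ into that of $-W_n$, so let $\alpha=0$. Put $\phi_t(x)=(e^{itx}-1-itx)/x^2$. This function extends continuously to $[-\infty,\infty]$, with value $0$ at $\pm\infty$. The numbers $z_j=\alpha_n(e^{itx_j}-1)$ satisfy $|z_j|\le2\alpha_n$ and $\sum|z_j|^2\le\alpha_nt^2/(1-\alpha_n)$. So the conditional characteristic function of $\sum_jx_j(\eta_j^*-\alpha_n)$ is
$$
\prod_j(1+z_j)e^{-it\alpha_nx_j}=\exp\Big(\int\phi_t\,d\rho_n+O(\alpha_nt^2)\Big).
$$

The space of probability measures on $[-\infty,\infty]$ is compact. Let $\rho$ be any subsequential limit in law of $\rho_n$. The CLT gives $e^{-t^2/2}=\E\exp\int\phi_t\,d\rho$. By Kolmogorov's canonical formula, this represents $\mathcal N(0,1)$ as a mixture of infinitely divisible laws. Passing to their exponential moments, finite or not, we obtain
\begin{equation}\label{id}
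e^{t^2/2}=\E\exp\int_{\mathbb R}\frac{e^{tx}-1-tx}{x^2}\,\rho(dx),\qquad t\in\mathbb R .
\end{equation}
By Jensen's inequality, the expectation of the integral is at most $t^2/2$. The integrand is nonnegative, and for $x\ne0$ it grows exponentially as $t\,{\rm sign}\,x\to\infty$. Hence $\rho(\mathbb R\setminus\{0\})=0$ a.s. Now \eqref{id} reads $e^{t^2/2}=\E e^{\rho\{0\}t^2/2}$, so $\rho=\delta_0$ a.s. Thus $\rho_n\to\delta_0$ in probability, and \eqref{lind} follows. $\square$

\vskip3mm
The next theorem shows that the two excluded fractions are real exceptions. Since $\Lambda_n(\varepsilon)\le1$ always, the Lindeberg condition fails there as badly as it can.

\begin{Th}\label{counter}
Let $\alpha(1-\alpha)=1/6$, let $(k_n)$ and $(m_n)$ be any sequences satisfying \eqref{seq}, and put $r_n=k_n^{-1}+|\alpha_n-\alpha|$. For each $\vartheta\in(0,1)$ there is a row-wise exchangeable array with $\widehat\mu_n=0$ and $\widehat\sigma_n=1$ a.s.\ such that
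$$
\Delta_n=O(r_n^{1-\vartheta}),\qquad\lim_{\varepsilon\to0}\,\liminf_{n\to\infty}\Lambda_n(\varepsilon)=1 .
$$
\end{Th}

{\it Proof.} Take $b$ from Theorem \ref{exact} with $\gamma=\vartheta/8$ and $|b_1|\ge|b_2|\ge\cdots$. It is enough to define the rows with $n$ large. Put
$$
s=r_n^\gamma,\quad\delta=r_n^{1/3},\quad J=\sharp\{j:|b_j|>\delta\},\quad c_j=\sqrt{1-s^2}\,b_j,\quad\bar c=\sum_{j\le J}c_j .
$$
Then $\bar c^{\,2}\le J\le\delta^{-2}\le k^{2/3}$, and $J/(ks^2)\le k^{2\gamma-1/3}\to0$. Define $\sigma_0,\sigma_1>0$ by
$$
\sigma_0^2=1-\sum_{j\le J}c_j^2=s^2+\sum_{j>J}c_j^2,\qquad\sigma_1^2=\sigma_0^2-\frac{\bar c^{\,2}}{k-J}.
$$
Given $b$, let $(w_{J+1},\ldots,w_k)$ be uniform on the set of unit vectors with zero sum. Set
$$
a_j=c_j\quad(j\le J),\qquad a_j=\sigma_1w_j-\frac{\bar c}{k-J}\quad(J<j\le k).
$$
Then $\sum a_j=0$ and $\sum a_j^2=1$. Let the $n$-th row be an independent uniform permutation of the numbers $\sqrt k\,a_j$. It is exchangeable, $\widehat\mu_n=0$, $\widehat\sigma_n=1$, and \eqref{rep} holds with these $a_j$.

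For fixed $\varepsilon$ and large $n$, \eqref{rep} gives
$$
\Lambda_n(\varepsilon)\ge(1-s^2)\,\E\sum_jb_j^2\ind\{|b_j|>\varepsilon\}.
$$
Since $s\to0$ and $|b|=1$, this proves the second assertion.

For the first assertion, put $\bar\zeta=\sum_{j\le J}\zeta_j$ and write
\begin{equation}\label{split}
\sum_{j=1}^ka_j\zeta_j=\sum_{j\le J}c_j\zeta_j+\frac{\bar c\,\bar\zeta}{k-J}+\sigma_1\sum_{J<j\le k}w_j\zeta_j .
\end{equation}
We condition on $b$ and modify this variable in three steps, measuring the cost of each in the Kolmogorov distance. Below $Z,Z_1,Z_2,\ldots$ are independent standard normal variables, independent of everything else.

{\it Step 1.} Let $d=k-J-1$. Given also $(\zeta_j)$, the last term of \eqref{split} is distributed as $\sigma_2$ times the variable in (F2), where
$$
\sigma_2^2=\frac{\sigma_1^2}{d}\Big(\sum_{J<j\le k}\zeta_j^2-\frac{\bar\zeta^{\,2}}{k-J}\Big)=\sigma_0^2\Big(1+O\Big(\frac{J+1}{ks^2}\Big)\Big).
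$$
So this term can be replaced by $\sigma_0Z$ at cost $C(J+1)/(ks^2)$.

{\it Step 2.} The $\zeta_j$ are negatively correlated, so $\E(|\bar c\,\bar\zeta|\mid b)\le J$. Since $\sigma_0\ge s$, the middle term can now be dropped at cost $CJ/(ks)$. By (F1), at cost $CJ/k$ we then replace $\zeta_1,\ldots,\zeta_J$ by independent standardized Bernoulli$(\alpha_n)$ variables $\xi'_j$. The resulting variable has the law of
$$
\sum_{j\le J}c_j\xi_j'+\sum_{j>J}c_jZ_j+sZ .
$$

{\it Step 3.} Replace the $\xi'_j$ and the $Z_j$ by the $\xi_j$, one at a time, as in Lindeberg's method. Integrating out $Z$ leaves the test function $h(y)=\Phi((x-y)/s)$, with $|h'''|\le s^{-3}$. All the variables exchanged have mean $0$ and variance $1$. So only the remainder in the second order Taylor expansion of $u\mapsto h(y+c_ju)$ at $0$ contributes.

For $j>J$ the cost is at most $C|c_j|^3s^{-3}$. For $j\le J$, note that the remainder and its derivative are $O(|c_j|^3s^{-3})$ on bounded intervals. The two atoms of $\xi'_j$, and their masses, differ from those of $\xi_j$ by $O(|\alpha_n-\alpha|)$. So the cost is at most $C|\alpha_n-\alpha||c_j|^3s^{-3}$. All series converge in $L^2$, which justifies making infinitely many replacements.

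We arrive at $\sqrt{1-s^2}\,S_b+sZ$, whose unconditional law is $\mathcal N(0,1)$ by Theorem \ref{exact}. Averaging over $b$ gives
$$
\Delta_n\le Cs^{-3}\Big(\frac{1+\E J}k+|\alpha_n-\alpha|+\E\sum_{j>J}|b_j|^3\Big).
$$
Since $\E\sum|b_j|^\gamma<\infty$, we have $\E J\le C\delta^{-\gamma}$ and $\E\sum_{j>J}|b_j|^3\le C\delta^{3-\gamma}$. Therefore $\Delta_n\le Cr_n^{1-10\gamma/3}\le Cr_n^{1-\vartheta}$. $\square$

\vskip3mm
We now state the outcome in the normalization of Lemma 1 of Bulinski and Rakitko (2014).

\begin{Cor}\label{cor}
Consider row-wise exchangeable arrays with $\widehat\sigma_n>0$ a.s.\ and $\widehat\sigma_n\to\sigma$ in probability, where $\sigma>0$ is a constant. Let $m_n\to\infty$ and $m_n/k_n\to\alpha<1$. Then \eqref{lind} implies
\begin{equation}\label{BR}
\frac1{\sqrt{m_n}}\sum_{i=1}^{m_n}(X_{n,i}-\widehat\mu_n)\xrightarrow{law}\mathcal N(0,(1-\alpha)\sigma^2).
\end{equation}
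The reverse implication holds for all such arrays if and only if $\alpha\ne(3\pm\sqrt3)/6$.
\end{Cor}

{\it Proof.} The left side of \eqref{BR} equals $\widehat\sigma_n\sqrt{1-\alpha_n}\,W_n$. Apply Slutsky's lemma and Theorems \ref{conv} and \ref{counter}. $\square$

\begin{Rem}
The assumption $\sup_n\E U_{n,1}^4<\infty$ in Remark 1 of Bulinski and Rakitko (2014) implies \eqref{lind}, and so does the weaker assumption $\E U_{n,1}^4=o(v_n)$. By Lemma \ref{lower}, the latter is also necessary for the CLT when $0<\alpha<1$ and $\alpha(1-\alpha)\ne1/6$. The exceptional fractions are irrational. In particular, there is no exception for the fractions $j/K$ that occur in cross-validation with a fixed number $K$ of equal folds.
\end{Rem}

\begin{Rem}
The rate in Theorem \ref{counter} is nearly optimal when $k_n|\alpha_n-\alpha|\to\infty$. Take any array with $\liminf_n\Lambda_n(\varepsilon)>0$ for some $\varepsilon>0$. Then $\E U_{n,1}^4\ge ck_n$ for large $n$, and Lemma \ref{lower} gives $\Delta_n\log^2(e/\Delta_n)\ge cr_n$. Hence $\Delta_n\ge cr_n/\log^2r_n$.
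\end{Rem}

\begin{Rem}
The assumption that $\widehat\sigma_n$ converges to a constant cannot be dropped from the converse in Corollary \ref{cor}. Let $k_n=2m_n$, and let the row have a single nonzero entry $\sqrt{k_n}Z$, with $Z$ standard normal, at an independent uniform position. Then the left side of \eqref{BR} is exactly $\mathcal N(0,1/2)$, while \eqref{lind} fails. Here normality comes only from the random scale of the row. In Theorem \ref{counter} the scale is fixed.
\end{Rem}

\vskip 10mm
\noindent BIBLIOGRAPHY
\vskip 3mm

\noindent Bulinski, A.V., Rakitko, A.S. (2014). Simulation and analytical approach to the identification of significant factors. arXiv:1406.1138.
\vskip 3mm

\noindent Chernoff, H., Teicher, H. (1958). A central limit theorem for sums of interchangeable random variables. {\it Ann. Math. Statist.} \textbf{29}(1), 118--130.
\vskip 3mm

\noindent Diaconis, P., Freedman, D. (1980). Finite exchangeable sequences. {\it Ann. Probab.} \textbf{8}(4), 745--764.
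\vskip 3mm

\noindent Diaconis, P., Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{23}, 397--423.
\vskip 3mm

\noindent Diamond, H.G., Ess\'en, M. (1978). Functions with non-negative convolutions. {\it J. Math. Anal. Appl.} \textbf{63}, 463--489.
\vskip 3mm

\noindent D\"obler, C., Krokowski, K. (2019). On the fourth moment condition for Rademacher chaos. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{55}(1), 61--97. arXiv:1706.00751.
\vskip 3mm

\noindent Egorov, V.A. (1996). On the asymptotic behavior of self-normalized sums of random variables. {\it Theory Probab. Appl.} \textbf{41}(3), 542--548.
\vskip 3mm

\noindent Erd\H{o}s, P., R\'enyi, A. (1959). On the central limit theorem for samples from a finite population. {\it Publ. Math. Inst. Hungar. Acad. Sci.} \textbf{4}, 49--61.
\vskip 3mm

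\noindent Fortini, S., Ladelli, L., Regazzini, E. (1996). A central limit problem for partially exchangeable random variables. {\it Theory Probab. Appl.} \textbf{41}(2), 224--246.
\vskip 3mm

\noindent Fortini, S., Ladelli, L., Regazzini, E. (2012). Central limit theorem with exchangeable summands and mixtures of stable laws as limits. arXiv:1204.4357.
\vskip 3mm

\noindent H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. {\it Publ. Math. Inst. Hungar. Acad. Sci.} \textbf{5}, 361--374.
\vskip 3mm

\noindent Joag-Dev, K., Proschan, F. (1983). Negative association of random variables, with applications. {\it Ann. Statist.} \textbf{11}(1), 286--295.
\vskip 3mm

\noindent Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. {\it Z. Wahrsch. Verw. Gebiete} \textbf{27}, 23--36.
\vskip 3mm

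\noindent Kallenberg, O. (1988). One-dimensional uniqueness and convergence results for exchangeable processes. {\it Stochastic Process. Appl.} \textbf{28}, 159--183.
\vskip 3mm

\noindent Klass, M., Teicher, H. (1987). The central limit theorem for exchangeable random variables without moments. {\it Ann. Probab.} \textbf{15}(1), 138--153.
\vskip 3mm

\noindent Li, X., Liu, S.-H., Shao, Q.-M., Shi, H., Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.
\vskip 3mm

\noindent Poincar\'e, H. (1883). Sur les \'equations alg\'ebriques. {\it C. R. Acad. Sci. Paris} \textbf{97}, 1418--1419.
\vskip 3mm

\noindent Rodino, L. (1993). {\it Linear Partial Differential Operators in Gevrey Spaces.} World Scientific, Singapore.

\end{document}
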